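# Depth-dependent minimax rates for output-error system identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuang and Lin (2025) bound the $L^q$ error of an instrumental variables estimator for differential equations that are linear in their parameters and sampled in noise. One term of their bound does not decay with the length of the record. We determine how much of it can be removed. We assume bounded features that are Lipschitz in time and have smoothness $s\in[1,2]$ in the state, bounded parameters and initial state, persistent excitation, and independent subgaussian noise. The sampling period $h$ is small and the horizon $T=nh$ is at least polylogarithmic in $n$. In the worst case over known, time-varying features, the minimax risk is then
$$n^{-1/2}+h^{s/2}\,T^{-s/(2d+2)}$$
up to a factor $(\log n)^s$. Here $d$ is the number of states on the longest chain of influence, and $d=\infty$ if there is a feedback loop between states. In particular, at fixed $h$, a forced scalar equation with Lipschitz features and three unknown parameters has minimax rate $n^{-1/4}$ up to a logarithm, even under known Gaussian noise.

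## 1. Introduction

A model with finitely many parameters and a persistently excited design is usually expected to be identifiable at rate $n^{-1/2}$. For differential equations, this rate is available when a fixed time interval is sampled ever more densely (Gugushvili and Klaassen, 2012; Dattner and Klaassen, 2015). It is also available for several classes of nonlinear systems that are driven by process noise and observed exactly (Foster et al., 2020; Musavi et al., 2026).

Less is known when a deterministic plant is watched for a long time through a noisy sensor with a fixed sampling period. For Lipschitz features and a trajectory with $p$ bounded derivatives, the continuous-time bound of Kuang and Lin (2025) is
$$\|\hat\theta-\theta\|_q\lesssim h^{(p-1)/(2p+1)}+\big(nh^{2p/(2p+1)}\big)^{-1/2}.\tag{1}$$
The first term survives as $n\to\infty$. The instrumental variables theory of Ruzayqat et al. (2026) for stochastic equations also sends the sampling period to zero. At a fixed period, McGoff and Nobel (2020) prove that least squares is consistent for families of zero entropy, without a rate. Lalley and Nobel (2006) show that the state of a chaotic system can be unrecoverable under Gaussian noise. These results leave open how much a longer record can reveal about the parameter.

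We show that the answer depends on how the states are wired together.

### Contributions

Under the assumptions of §3, we prove a lower bound for every interaction graph and every smoothness $s\ge1$ (Theorem 1). We give an estimator that matches it up to $(\log n)^s$ when $s\le2$ (Theorem 2). For Lipschitz features, the consequences for (1) are as follows.

- With two or more states and unrestricted interactions, the bound can be improved to $\sqrt h$. It cannot be improved beyond $\sqrt h/\log n$.
- Without feedback loops, the non-decaying term can be removed. The optimal exponent of $n$ at fixed $h$ is then $1/(2d+2)$.

We also show that for $d\ge3$, no bound on finitely many derivatives of the features restores the rate $n^{-1/2}$ at fixed $h$.

### Outline

The model is in §3. The rates and the lower bound are in §4, and the estimator is in §5. Sections 6 and 7 discuss sources and limitations. All proofs are in the appendices.

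## 2. Notation and conventions

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For random quantities, $\|x\|_q=(\mathbb E\|x\|^q)^{1/q}$, and $\|x\|_{\psi_2}$ is the subgaussian norm. Total variation distance is $\mathrm{TV}$. Following Kuang and Lin, $[S]_{\vee a}$ is the matrix $S$ with every singular value below $a$ raised to $a$.

Positive constants $c,C$ may vary between occurrences. Unless stated otherwise, they depend only on the quantities $D,m,s,B,\kappa$ introduced below.

## 3. Problem statement

We observe
$$z_i=y(ih)+\epsilon_i,\qquad i=1,\dots,n,\qquad T=nh,$$
where $y(t)\in\mathbb R^D$ solves
$$\dot y_k=\theta_k^\top\phi_k(t,y),\qquad k=1,\dots,D.\tag{2}$$
The features $\phi_k$ are known. The initial state and the vector $\theta=(\theta_1,\dots,\theta_D)$, which has at most $m$ entries, are unknown. We abbreviate (2) as $\dot y=\Phi(t,y)\theta$. The first-order continuous-time model of Kuang and Lin is the case in which all the $\phi_k$ coincide.

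Let $\Gamma$ be a directed graph on $\{1,\dots,D\}$ without self-loops. We say that $\Phi$ *respects* $\Gamma$ if $\phi_k$ depends only on $t$, on $y_k$, and on those $y_l$ with $l\to k$. The *depth* $d$ is the largest number of vertices on a directed path, or $\infty$ if $\Gamma$ has a directed cycle.

**Example.** A scalar equation has depth 1. A train of $d$ tanks, each draining freely into the next, has depth $d$. The Lorenz system has depth $\infty$.

**Assumption 1.** The map $\Phi$ is $C^1$ and $B$-Lipschitz in $(t,y)$. Write $s=r+\gamma\ge1$ with $r$ an integer and $0<\gamma\le1$. The $y$-derivatives of $\Phi$ of orders $0,\dots,r$ are bounded by $B$. Those of order $r$ are $\gamma$-Hölder in $y$ with constant $B$.

**Assumption 2.** We have $\|\theta\|\le B$, $\|y(0)\|\le B$, and
$$\frac1T\int_0^T\Phi(t,y(t))^\top\Phi(t,y(t))\,dt\succeq\kappa I.$$

**Assumption 3.** The $\epsilon_i$ are independent and centered, with $\|\epsilon_i\|_{\psi_2}\le B$.

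**Assumption 4.** We have $n\ge3$, $h\le h_0$ and $T\ge C_0(\log n)^{D+1}$, for a sufficiently small constant $h_0\le 1$ and a sufficiently large constant $C_0$.

Compared with Kuang and Lin, we add global bounds and Lipschitz dependence on time, and we state excitation along the noise-free trajectory.

**Problem 1.** Find the order of
$$\mathcal R_q(n,h)=\sup_{\Phi}\ \inf_{\hat\theta}\ \sup_{\theta,\,y(0),\,\text{noise}}\|\hat\theta-\theta\|_q.$$
Here $\Phi$ respects $\Gamma$, the suprema are subject to Assumptions 1–3, and the estimator may depend on $\Phi$.

## 4. Design of the hard systems

Set
$$\rho=\sqrt h\;T^{-1/(2d+2)},$$
so that $\rho=\sqrt h$ when $d=\infty$. Throughout this section, $m\ge D+2$, $B\ge B_0$ and $\kappa\le\kappa_0$, where $B_0,\kappa_0>0$ depend only on $D$ and $s$. Theorems 1 and 2 below have the following consequence.

**Corollary 1.** *Let $q\ge1$ and let Assumption 4 hold.*

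1. *If $1\le s\le2$, then*
$$c\big(n^{-1/2}+(\rho/\log n)^s\big)\le\mathcal R_q(n,h)\le C_q\big(n^{-1/2}+\rho^s\big).$$
2. *Fix $h$. Then $\mathcal R_q=O(n^{-1/2})$ if $d=1$ and $s\ge2$. If $s<d+1$ or $d\ge3$, then $\sqrt n\,\mathcal R_q\to\infty$.*
3. *Fix $h$ and $s\ge1$. There is a single $\Phi$ on $[0,\infty)$, respecting $\Gamma$ and satisfying Assumption 1, whose minimax risk is at least $c(\rho/\log n)^s$ for infinitely many $n$.*

At fixed $h$, and up to logarithms, the rates are:

| | $d=1$ | $d=2$ | $d=3$ | $d=\infty$ |
|---|---|---|---|---|
| $s=1$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/8}$ | no polynomial rate |
| $s=2$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ | no polynomial rate |

The lower bound rests on three ideas.

**Why a sine?** Suppose that one coordinate temporarily obeys
$$\dot x=\beta-\delta^s\sin(\pi x/\delta),$$
with $\beta$ unknown. The equilibria for $\beta=\delta^s$ and for $\beta=-\delta^s$ form two interlaced lattices. Let $x$ rest at a random equilibrium for a time $L$, then at a freshly drawn one, and so on. Each resting value is measured with error about $\sqrt{h/L}$. When $\delta$ is slightly smaller than this, the two lattices cannot be told apart.

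**Why does one parameter act like many?** The system is deterministic, so the resting values must be stored somewhere. We store them in the digits of a second, tiny parameter $\alpha$. A Lipschitz flow needs time of order $\ell$ to magnify the $\ell$-th digit. With one state, showing $J$ values takes time about $J^2$, so $J\approx L\approx\sqrt T$. This gives $\delta\approx\sqrt h\,T^{-1/4}$.

**Why depth?** Each upstream state serves as a cache. The first copies a block of digits from $\alpha$, the second copies a sub-block from the first, and so on. With branching factor $b$, level $k$ performs $b^k$ reads, each of duration about $b^{d-k+1}$. Every level therefore uses time about $b^{d+1}$, and $L\approx b\approx T^{1/(d+1)}$.

To make this precise, fix positive integers $J$ and $L$, with $L$ even, and fix $0<\delta\le1$. Call $u\in[-1,1]^J$ *balanced* if
$$\beta(u):=\delta^s\sin(\pi u_j/\delta)$$
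does not depend on $j$.

**Definition 1 (Display).** Let $\Phi$ have $D+2$ features, respect $\Gamma$, and satisfy Assumption 1 with constant $B_0$. It *displays* a set $\mathcal U$ of balanced vectors if, for each $u\in\mathcal U$, there are $\theta$ and $y(0)$ of norm at most $B_0$ such that:

- a designated entry of $\theta$ equals $\beta(u)$;
- $\int_0^T\Phi^\top\Phi\,dt\succeq\frac12JL\,I$ along the trajectory;
- for all $t\in[0,T]$,
$$\Big\|y(t)-y^\circ(t)-\sum_{j=1}^Ju_jG_j(t)\,\mathbf e\Big\|\le C/n.\tag{3}$$

Here $y^\circ$, the coordinate vector $\mathbf e$, and the functions $G_j$ do not depend on $u$. The $G_j$ take values in $[0,1]$ and vanish outside pairwise disjoint intervals of length at most $5L$.

**Proposition 1.** *Let Assumption 4 hold and let $JL\le T/(40D)$. A set $\mathcal U$ of balanced vectors can be displayed in each of the following cases.*

*(a) The depth is finite and $J=b^d$ for an integer $b$. Every $u\in\mathcal U$ is a concatenation of blocks from a finite set $\mathcal A\subset[-1,1]^b$, and $L\ge(s+1)\log(n|\mathcal A|)$.*

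*(b) The depth is infinite and $\delta\ge n^{-1/2}$. All entries of all $u\in\mathcal U$ lie in $(\delta/2)\mathbb Z$, and $L\ge(s+1)(s+2)\log n$.*

Placing two nearly indistinguishable priors on $\mathcal U$ gives the main result.

**Theorem 1.** *Under Assumption 4, for all $s\ge1$ and $q\ge1$,*
$$\mathcal R_q(n,h)\ge c\left[n^{-1/2}+\Big(\frac{\rho}{\log n}\Big)^s+\frac{h^{s/2}\,T^{-1/d}}{(\log n)^{3s}}\right].$$
*This holds already for known $\mathcal N(0,I)$ noise, $C^\infty$ features, and trajectories whose derivatives of each order are bounded independently of $n$ and $h$.*

**Remark 1 (A common library).** In the displays we construct, only one equation has nonzero features at any given time. Stacking all features into one vector $\phi$ therefore gives $|v^\top\phi|=\|\Phi v\|$ for all $v$, so excitation is preserved. The lower bound thus applies to the model $\dot y=\theta^\top\phi(t,y)$ of Kuang and Lin, with $d=1$ for one state and $d=\infty$ for two or more.

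## 5. Design of the estimator

The estimator fits a trajectory to the odd samples, then takes one instrumental variables step on the even samples.

First, minimize $\sum_{i\text{ odd}}\|z_i-y(ih)\|^2$ over the solutions of (2) with $\|\theta\|,\|y(0)\|\le B$. Let $\tilde\theta$ and $\tilde y$ be a measurable minimizer, and write $\tilde y_i=\tilde y(ih)$.

Next, choose an even integer $N$ such that $w=Nh\in[w_0/2,w_0]$, where $w_0$ is a small constant fixed in Appendix D. Let $F_i(\theta,x)$ be the state at time $ih+w$ of the solution that equals $x$ at time $ih$. Let $\mathcal I$ be the set of even $i\le n-N$. For $i\in\mathcal I$, define
$$A_i=\partial_xF_i(\tilde\theta,\tilde y_i),\qquad X_i=w^{-1}\partial_\theta F_i(\tilde\theta,\tilde y_i),\qquad Z_i=\Phi(ih,\tilde y_i),$$
$$Y_i=w^{-1}\big[z_{i+N}-\tilde y_{i+N}-A_i(z_i-\tilde y_i)\big].$$
With $S=|\mathcal I|^{-1}\sum_{i\in\mathcal I}Z_i^\top X_i$, the estimator is
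$$\hat\theta=\tilde\theta+\big([S]_{\vee\kappa/8}\big)^{-1}\frac1{|\mathcal I|}\sum_{i\in\mathcal I}Z_i^\top Y_i.$$
It does not use $d$, $s$ or the noise law.

**Why the second step?** The first step has error of order $\rho$. Subtracting $A_i(z_i-\tilde y_i)$ cancels the first-order effect of the trajectory error. What remains is a Taylor remainder, of order $\rho^s$ when $s\le2$.

**Why does the first step not overfit?** Solutions of a scalar equation cannot cross. Once the parameter and the upstream states are known to $\ell$ digits, the candidates for the next state are nearly totally ordered over a time of order $\ell$. Ordered sets are small in the following sense.

**Definition 2 (Thin set).** A subset of a Euclidean space is *thin* if, for all $0<\eta\le R$, each ball of radius $R$ contains at most $(CR/\eta)^{2D}$ of its points at mutual distances greater than $\eta$.

**Proposition 2.** *Let $\Phi$ respect $\Gamma$ and let Assumptions 1 and 4 hold. Put $M=n\rho^2$, which is $T^{d/(d+1)}$ for finite $d$ and $T$ otherwise. Cut $[0,T]$ into $\lceil M\rceil$ equal windows, and record trajectories at the odd sampling times.*

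*There are at most $e^{CM}$ products of thin sets, with one factor per window, having the following property. Every solution with $\|\theta\|,\|y(0)\|\le B$ is within $1/n$, at each recorded time, of an element of one of these products.*

**Theorem 2.** *Let $\Phi$ respect $\Gamma$, let Assumptions 1–4 hold, and put $\bar s=\min(s,2)$. For every $q\ge1$,*
$$\|\hat\theta-\theta\|_q\le C\Big[\sqrt{q/n}+(\rho^2+q/n)^{\bar s/2}\Big].$$

## 6. Novelty

To our knowledge, the exponent $s/(2d+2)$ is new, even for one state. So are the cache construction of Proposition 1(a) and the matching covering argument of Proposition 2.

Several tools are borrowed.

- Reading many bits from one real parameter comes from lower bounds on VC dimension (Koiran and Sontag, 1998; Bartlett et al., 2019).
- Timed pulses that make a flow execute instructions appear in Branicky (1995). Undoing a computation to clear a register is due to Bennett (1973), and the stack in Appendix A.3 follows Siegelmann and Sontag (1995).
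- The resting values act as incidental parameters (Neyman and Scott, 1948). We hide them by moment matching (Lepski et al., 1999; Cai and Low, 2011).
- That monotone one-dimensional dynamics has zero entropy is classical; see Kolyada and Snoha (1996). Our least-squares analysis uses the offset process of Liang et al. (2015).
- The correction is a split-sample one-step estimator (Schick, 1986) with model-generated instruments (Söderström and Stoica, 1983). The even–odd split and singular value clipping are taken from Kuang and Lin.

## 7. Significance

For long noisy records, the number of parameters and the excitation level do not determine the worst-case rate. With Lipschitz features, fixed $h$ and finite depth, accuracy $\varepsilon$ requires $\varepsilon^{-(2d+2)}$ samples up to logarithms, and that many suffice. With a feedback loop and $n$ polynomial in $1/h$, the exponent $1/2$ that (1) approaches as $p\to\infty$ is the best possible.

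The results have limits. The hard features follow a designed schedule in time, and we claim no lower bound for autonomous or polynomial libraries. The first step of the estimator is a nonconvex optimization, for which we give no efficient algorithm. The logarithmic gap remains, so for $d=\infty$ we do not decide consistency at fixed $h$. For $s>2$ and $d\ge2$ our bounds do not match in general. The only case in which we do not decide whether $n^{-1/2}$ is attainable at fixed $h$ is $d=2$, $s\ge3$.

## Appendix A. Proof of Proposition 1

Relabel the states so that $1\to2\to\dots\to k_*$ is a longest path in case (a), or a cycle closed by the edge $k_*\to1$ in case (b). The vector $\mathbf e$ selects coordinate $k_*$.

### A.1 Construction of programs

Fix three $C^\infty$ functions:

- a pulse $g\ge0$ with support in $(0,1)$ and $\int g=1$;
- a compactly supported $\chi$ with $\chi(x)=x$ on $[-2,2]$;
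- a bump $\omega$ with support in $(-\frac12,\frac12)$ that equals 1 on $[-\frac14,\frac14]$.

An *instruction* occupies a unit slot $[t_0,t_0+1]$. During the slot, one coordinate obeys $\dot y_k=g(t-t_0)V(y)$ and the others stay fixed. The instruction thus applies the time-one flow of $V$. A list of instructions is undone by reversing it and negating each $V$. We use the following instructions and their negatives.

- **Amplify:** $V=\chi(y_k)$. This multiplies $y_k$ by $e$ as long as $y_k$ stays in $[-2,2]$. Its negative is called *contract*.
- **Copy:** $V=\chi(y_l)$, where $l\to k$.
- **Shift:** $V=1$.
- **Load:** $V=\alpha$, used only for $k=1$.
- **Look up with spacing $\tau\le1$:** $V=\sum_{a\in\mathbb Z}v(a)\,\omega(y_l/\tau-a)$, where $l=k$ or $l\to k$. The table $v$ must satisfy $v(0)=0$ and $\sup|v|\le\tau^{s+1}$. Then $V=v(a)$ whenever $|y_l-a\tau|\le\tau/4$.
- **Hold:** $L$ slots on coordinate $k_*$, alternating between $V=\beta-\delta^s\sin(\pi y_{k_*}/\delta)$ and $-V$.

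When $\beta=\beta(u)$, every $u_j$ is an equilibrium of a hold. The field is $\pi$-Lipschitz. Hence a deviation from $u_j$ grows by at most a factor $e^\pi$ during the hold, and it is restored exactly at the end.

**Features.** A program is a model of the form (2). Equation $k$ has one feature that collects the parameter-free parts of all instructions on $y_k$; its true coefficient is 1. Two more features, equal to $\pm g$ or $0$ in each slot, multiply $\alpha$ and $\beta$. The program starts at time $\lceil T/2\rceil$, and all features vanish before and after it.

These features are $C^\infty$ and respect $\Gamma$. A lookup has bounded $y$-derivatives up to order $\lceil s\rceil$, by the restriction on $v$. The function $\delta^s\sin(\pi x/\delta)$ has bounded derivatives up to order $\max(r,1)$. Its $r$-th derivative has increments at most $C\delta^\gamma\min(1,|x-x'|/\delta)\le C|x-x'|^\gamma$. So Assumption 1 holds with a constant $B_0(D,s)$.

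**Excitation.** Each program below contains $J$ holds. At its end we append a calibration stage: $JL$ shift–unshift pairs on each coordinate, and $JL$ load–unload pairs. Let $y^\circ$ be the displacement caused by the shifts.

For a vector $v\in\mathbb R^{D+2}$, let $v_\beta$ be its $\beta$ entry and $v'$ the rest. Since $\int g^2\ge1$, calibration contributes at least $2JL\|v'\|^2$ to $\int\|\Phi v\|^2dt$. Since $(a-b)^2\ge a^2/2-b^2$, the holds contribute at least $JL(v_\beta^2/2-\|v'\|^2)$. The total is at least $JL\|v\|^2/2$, as required.

**Smoothness of trajectories.** In the programs below, lookups are evaluated only where they are locally constant, and $\chi$ only where it is linear. Outside holds, the moving coordinate is therefore an affine or exponential function of $\int g$ with bounded coefficients. During holds, $y_{k_*}/\delta$ solves an equation whose right side has bounded derivatives of each order. So each time derivative of $y$ is bounded independently of $n$ and $h$.

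### A.2 Finite depth

**Lemma 1 (Fetch).** *Let the source $x$ be a coordinate $y_l$ with $l\to k$, or let $k=1$ and $x=\alpha$. Suppose that $x=a\tau\le1/n$ for an integer $a\ge1$. Let $f$ map the positive integers to $[-1,1]$, and let $\ell\ge(s+1)\log(1/\tau)$ be an integer.*

*There is a list of at most $\ell+3$ instructions, not depending on $a$, that moves $y_k$ from $0$ to $f(a)$. In the last $\ell$ slots, $y_k$ equals $f(a)$ times a fixed function with values in $[0,1]$. Before these, $|y_k|\le2/n$.*

*Proof.* Use the table $v=e^{-\ell}f$, extended by zero. If the source is a coordinate, one lookup gives $y_k=e^{-\ell}f(a)$.

If the source is $\alpha$, first load it, so that $y_1=a\tau$. Then look up $y_1$ itself. The displacement is at most $e^{-\ell}\le\tau^2\le\tau/4$, so the field is constant along the motion. Unloading $\alpha$ leaves $y_1=e^{-\ell}f(a)$.

In both cases, finish by amplifying $\ell$ times. ∎

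For $0\le k<d$, a *level-$k$ word* is a concatenation of $b^{d-1-k}$ blocks from $\mathcal A$. Number these words starting from 1. The *code* of word number $a$ is $a\tau_k\le1/n$, where
$$\tau_k=n^{-1}|\mathcal A|^{-b^{d-1-k}}.$$
A level-$d$ word is a single entry and is its own code. Each level-$(k-1)$ word consists of $b$ level-$k$ words.

Given $u$, take $y(0)=0$ and $\beta=\beta(u)$, and let $\alpha$ be the code of $u$. Write $y_0$ for $\alpha$. Let $\mathrm{Run}(d+1)$ be one hold. For $k\le d$, let $\mathrm{Run}(k)$ perform the following for $j=1,\dots,b$.

1. Fetch into $y_k$ the code of the $j$-th part of the word coded by $y_{k-1}$, using $\ell=Lb^{d-k}$.
2. Execute $\mathrm{Run}(k+1)$.
3. Undo step 1.

Lemma 1 applies, because
$$(s+1)\log(1/\tau_{k-1})=(s+1)\big(\log n+b^{d-k}\log|\mathcal A|\big)\le Lb^{d-k}.$$
By downward induction, $\mathrm{Run}(k)$ restores the state it started from. The program is $\mathrm{Run}(1)$, and its instructions do not depend on $u$.

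Coordinate $d$ visits $u_1,\dots,u_J$ in order. During the $3L$ slots that amplify, hold and contract $u_j$, it equals $u_jG_j(t)$ for a fixed profile $G_j$. At all other times, and on all other coordinates, the deviation from $y^\circ$ is at most $2/n$. This proves (3).

Level $k$ uses at most $2b^k(Lb^{d-k}+3)\le5JL$ slots. With holds and calibration, the total is at most $(7D+3)JL\le T/4$, so the program ends before time $T$.

### A.3 Infinite depth

Write $u_j=a_j\delta/2$, so that $a_j\in\mathbb Z$ and $|a_j|\le2\sqrt n$. Put $\tau=n^{-s-2}$ and
$$x_j=\tau\sum_{i=j}^Ja_i\,e^{-L(i-j)}.$$
Then $|x_j-a_j\tau|\le\tau/4$, $|x_j|\le1/n$, and $x_{j+1}=e^L(x_j-a_j\tau)$.

Take $\alpha=0$, $\beta=\beta(u)$ and $y(0)=(x_1,0,\dots,0)$. The program has $J$ identical rounds. Round $j$ begins with $y_1=x_j$, $|y_{k_*}|\le2e^{-2L}$, and all other coordinates zero.

1. Copy $y_1$ along the path to $y_{k_*-1}$. Add $e^{-L}u_j$ to $y_{k_*}$ by a lookup with spacing $\tau$, then undo the copies. The table is allowed because $e^{-L}\le\tau^{s+1}$.
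2. Amplify $y_{k_*}$ for $L$ slots, then hold. Now $|y_{k_*}-u_j|\le2e^{-L}\le\delta/8$.
3. Subtract $a_j\tau$ from $y_1$ by looking up $y_{k_*}$ with spacing $\delta/2$. The table is allowed because $2\sqrt n\,\tau\le n^{-s-1}\le(\delta/2)^{s+1}$.
4. Contract $y_{k_*}$ for $2L$ slots.
5. Amplify $y_1$ for $L$ slots.

These steps establish the starting condition for round $j+1$. During the $4L+1$ slots of steps 2–4, $y_{k_*}=u_jG_j(t)+O(e^{-L})$ for a fixed profile $G_j$. All other deviations from $y^\circ$ are $O(1/n)$, which proves (3). With calibration, the length is at most $(3D+7)JL\le T/4$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Two priors

**Lemma 2.** *Let $K\ge1$ be an integer and $0<\lambda\le\frac12$. There is a random variable $\xi$ with values in $\{(-1)^a(a+\lambda):0\le a\le K\}$ such that:*

1. *$\sin(\pi\xi)=\sin(\pi\lambda)$;*
2. *$\mathbb P(\xi\ne\lambda)\le3K\lambda$;*
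3. *if $\mu^2\le1/(12K)$ and $\zeta$ is an independent standard normal, the laws of $\zeta+\mu\xi$ and $\zeta-\mu\xi$ are within $2^{-K}$ in total variation.*

*Proof.* Put $x_a=a+\lambda$. Give the point $(-1)^ax_a$ mass proportional to
$$p_a=\Big(x_a\prod_{l\ne a}|x_a^2-x_l^2|\Big)^{-1}.$$
Property 1 is immediate. For $a\ge1$,
$$\frac{p_a}{p_0}=\frac{\lambda}{a+\lambda}\prod_{l\ne0,a}\frac{l}{|l-a|}\cdot\frac{l+2\lambda}{l+a+2\lambda}\le\frac\lambda a\binom Ka\frac{2a+1}{\binom{K+a+1}{a}}\le3\lambda.$$
In the first inequality we replaced $2\lambda$ by 1. This proves property 2.

The divided difference on the nodes $x_0^2,\dots,x_K^2$ annihilates polynomials of degree below $K$, and its weights are $(-1)^{K-a}x_ap_a$. Hence $\mathbb E\xi^k=0$ for all odd $k<2K$.

Let $f_\pm$ be the two densities in property 3, let $\varphi$ be the standard normal density, and let $\xi'$ be an independent copy of $\xi$. By Cauchy–Schwarz,
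$$\mathrm{TV}^2\le\frac14\int\frac{(f_+-f_-)^2}{\varphi}=\mathbb E\sinh(\mu^2\xi\xi')=\sum_{k>2K,\ k\text{ odd}}\frac{\mu^{2k}(\mathbb E\xi^k)^2}{k!}.$$
Since $|\xi|\le2K$, the $k$-th term is at most $(4eK^2\mu^2/k)^k\le2^{-k}$. The sum is at most $2^{-2K}$. ∎

### B.2 Reduction to a display

Let $K=\lfloor2\log n\rfloor$. Given $L\ge K$, set
$$\delta=\sqrt{h/(72LK)}.$$
Let $\Pi_\pm$ be the law of $\pm\delta(\xi_1,\dots,\xi_J)$, where the $\xi_j$ are independent copies of $\xi$. The entries are at most $2K\delta\le1$ in size. The vectors are balanced, with $\beta(u)=\pm\beta_0$ and $\beta_0=\delta^s\sin(\pi\lambda)$.

**Lemma 3.** *Suppose that $2\kappa T\le JL\le T$, and that some displayed set $\mathcal U$ has probability at least $1-J2^{-K}$ under both $\Pi_+$ and $\Pi_-$. Then $\mathcal R_q\ge\beta_0/2$.*

*Proof.* The displayed trajectories satisfy Assumption 2. Use standard Gaussian noise. Let $P_\pm$ be the law of the data when $u$ is drawn from $\Pi_\pm$ conditioned on $\mathcal U$.

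Let $Q_\pm$ be the law when $u\sim\Pi_\pm$ and the mean is exactly $y^\circ+\sum_ju_jG_j\mathbf e$. The error in (3) has Euclidean norm at most $Cn^{-1/2}$ over the record, so
$$\mathrm{TV}(P_\pm,Q_\pm)\le J2^{-K}+Cn^{-1/2}.$$

The vectors $(G_j(ih))_i$ are orthogonal. Their norms $\gamma_j$ satisfy $\gamma_j^2\le6L/h$, so $\delta^2\gamma_j^2\le1/(12K)$. Under $Q_\pm$, after subtracting $y^\circ$, the components of the data along these directions are independent with laws $\zeta\pm\delta\gamma_j\xi$. The orthogonal component is independent pure noise. Lemma 2 gives $\mathrm{TV}(Q_+,Q_-)\le J2^{-K}$.

Since $J\le n$ and $2^{-K}\le2n^{-4/3}$, we get $\mathrm{TV}(P_+,P_-)\le\frac12$ under Assumption 4. For any estimate $\hat\beta$,
$$\tfrac12\mathbb E_{P_+}|\hat\beta-\beta_0|+\tfrac12\mathbb E_{P_-}|\hat\beta+\beta_0|\ge\beta_0\big(1-\mathrm{TV}(P_+,P_-)\big)\ge\beta_0/2.\qquad∎$$

### B.3 Term-by-term bounds

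In each display below, $b$ or $J$ is the largest integer for which $JL\le T/(40D)$. Assumption 4 ensures that this integer is at least 1. Increasing it by one multiplies $JL$ by at most $3\cdot2^D$. Hence $JL\ge2\kappa_0T$ for a constant $\kappa_0$ that depends only on $D$.

**Second term, $d<\infty$.** Take $\lambda=\frac12$. Let $\mathcal A$ consist of all blocks of length $b$ that can occur under $\Pi_\pm$, so that $|\mathcal A|\le(2K+2)^b$. Let $L$ be the least even integer with
$$L\ge(s+1)\big(\log n+b\log(2K+2)\big).$$
Proposition 1(a) displays the union of the supports of $\Pi_\pm$.

Since $L\ge b$, we have $b^{d+1}\le T$. Together with $\log n\le T^{1/(d+1)}$, this gives $L\le CT^{1/(d+1)}\log n$. Therefore $\beta_0=\delta^s\ge c(\rho/\log n)^s$, and Lemma 3 applies.

**Second term, $d=\infty$.** Take $\lambda=\frac12$, and let $L$ be the least even integer with $L\ge(s+1)(s+2)\log n$. By Assumption 4, $\delta^2=T/(72nLK)\ge1/n$. Proposition 1(b) applies, and $\beta_0=\delta^s\ge c(\sqrt h/\log n)^s$. This also dominates the third term.

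**Third term, $d<\infty$.** Take $\lambda=1/(3Kb)$, so that $\mathbb P(\xi_j\ne\lambda)\le1/b$. Let $\mathcal A$ consist of the blocks, of either sign, in which at most $K$ of the $\xi_j$ differ from $\lambda$. Then $|\mathcal A|\le2(1+nK)^K$. A random block lies outside $\mathcal A$ with probability at most $1/(K+1)!\le2^{-K}$.

Let $L$ be the least even integer with $L\ge(s+1)\log\big(2n(1+nK)^K\big)$, so that $L\le C(\log n)^2$. Proposition 1(a) displays those vectors in the supports of $\Pi_\pm$ whose blocks all lie in $\mathcal A$. Since $b\le T^{1/d}$, Lemma 3 applies with
$$\beta_0\ge2\lambda\delta^s\ge c\,h^{s/2}T^{-1/d}(\log n)^{-1-3s/2}.$$
This suffices because $1+3s/2\le3s$.

**First term.** Take $\dot y_k=\theta_k\cos t$ and $y(0)=0$, so that Assumption 2 holds for $\kappa\le\frac14$. The parameters $0$ and $(n^{-1/2},0,\dots,0)$ give mean vectors at distance at most 1. Their laws are within $\frac12$ in total variation, and the last step in the proof of Lemma 3 gives $\mathcal R_q\ge cn^{-1/2}$.

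The maximum of the three bounds is at least a third of their sum. ∎

## Appendix C. Proof of Proposition 2

### C.1 Infinite depth

Cover the parameter ball by a net of mesh $c/n$. It has at most $e^{C\log n}\le e^{CM}$ points. The windows have length at most 1. By Gronwall's inequality, on each window the trajectory is within $1/n$ of a solution whose parameter is the nearest net point.

Fix a net point and a window with $n'$ recorded times. By Gronwall's inequality in both directions of time, the distance between two recorded solutions is within a constant factor of $\sqrt{n'}$ times the distance between their starting values in $\mathbb R^D$. These solutions therefore form a thin set.

### C.2 Chains are thin

A *chain* is a set of real vectors that is totally ordered entrywise. Suppose that $v^1\le\dots\le v^k$ lie in a ball of radius $R$ at mutual distances greater than $\eta$. Their increments have nonnegative inner products, so
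$$4R^2\ge\|v^k-v^1\|^2\ge\sum_j\|v^{j+1}-v^j\|^2\ge(k-1)\eta^2.$$
Thus the part of a chain inside the ball has an $\eta$-net of size at most $1+4R^2/\eta^2$. Applying this to each factor with mesh $\eta/(2\sqrt D)$ shows that a product of $D$ chains is thin.

### C.3 Finite depth

The *level* of a state is the number of vertices on the longest path ending at it. Every edge leads to a higher level. Put $b=T^{1/(d+1)}$, so that $b\ge\log n$ and $M=b^d$.

**Claim.** *Let $0\le k<d$ and $A\ge1$. The pairs $(\theta,y(0))$ with both norms at most $B$ can be partitioned into at most $\exp(C_Ab^d)$ cells with the following property. Within a cell, $\theta$ and each coordinate of level at most $k$ vary by at most $\eta=\exp(-Ab^{d-k})$, uniformly on $[0,T]$.*

For $k=0$, partition the parameter ball.

For the inductive step, start from the partition for $k-1$ with a larger constant $A'$. In each cell choose a reference parameter and its trajectory. For a state $l$ of level $k$, substitute the reference parameter and the reference upstream coordinates into equation $l$. The result is a scalar equation.

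Cut $[0,T]$ into $\lceil b^k\rceil$ equal intervals, each of length at most $b^{d-k+1}$. On each interval, let $x$ be the solution of the scalar equation that starts at the same value as $y_l$. Gronwall's inequality gives
$$\sup|y_l-x|\le C\exp\big((C-A')\,b^{d-k+1}\big).\tag{4}$$
This is at most $\eta/4$ if $A'$ is large enough.

The functions $x$ arising on one interval are $C$-Lipschitz and bounded by $CT$. By uniqueness of solutions, they are totally ordered. Take a time grid of mesh $c\eta$ and define
$$\operatorname{rank}(x)=\sum_{t\in\text{grid}}\big\lfloor x(t)/(c\eta)\big\rfloor.$$
Two ordered functions of equal rank agree in every summand. For small $c$ they are therefore within $\eta/2$ throughout the interval. The number of possible ranks is at most $(CT/\eta)^2\le\exp(C_Ab^{d-k})$, because $k<d$ and $b\ge\log T$.

Refine each cell according to the ranks on all intervals, for all states of level $k$. This multiplies the number of cells by at most
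$$\exp\big(C_AD\lceil b^k\rceil b^{d-k}\big)\le\exp(2C_ADb^d).$$
Within a refined cell, each $y_l$ varies by at most $\eta$. This proves the claim.

Finally, apply the claim with $k=d-1$ and a large constant. Estimate (4) also holds for $k=d$, where the intervals are the $\lceil M\rceil$ windows. Since $b\ge\log n$, on each window every coordinate of level $d$ is within $1/(Dn)$ of a member of a fixed chain. Every other coordinate is within $1/(Dn)$ of its reference, which is a one-point chain. By §C.2, each cell supplies one product of thin sets. ∎

## Appendix D. Proof of Theorem 2

Write $y_i=y(ih)$, $\Phi_i=\Phi(ih,y_i)$, $v_i=\tilde y_i-y_i$ and $\Delta=\tilde\theta-\theta$.

### D.1 The fitted trajectory

**Fact 1** (Dudley's inequality; Vershynin, 2018, Theorem 8.1.6). *Suppose that $\|U_v-U_{v'}\|_{\psi_2}\le\sigma\|v-v'\|$ on a set $\mathcal S$ with covering numbers $\mathcal N(\eta)$. For $x\ge0$, with probability at least $1-2e^{-x^2}$,*
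$$\sup_{v,v'\in\mathcal S}|U_v-U_{v'}|\le C\sigma\Big(\int_0^\infty\sqrt{\log\mathcal N(\eta)}\,d\eta+x\operatorname{diam}\mathcal S\Big).$$

**Lemma 4.** *Let $\epsilon$ be the vector of recorded noises in a window, and let $\mathcal S$ be thin. Then*
$$W=\sup_{v\in\mathcal S}\big(4\langle\epsilon,v\rangle-\tfrac12\|v\|^2\big)$$
*satisfies $\mathbb Ee^{cW}\le C$.*

*Proof.* Let $\mathcal S_R$ consist of $0$ and the points of $\mathcal S$ with norm at most $R$. Its entropy integral is at most $CR$. By Assumption 3 and Fact 1,
$$\mathbb P\Big(\sup_{\mathcal S_R}\langle\epsilon,v\rangle>R^2/32\Big)\le Ce^{-cR^2}.$$
Suppose that some $v$ witnesses $W>x\ge1$. Let $R$ be the least of the numbers $2^j\sqrt x$, $j\ge0$, that is at least $\|v\|$. Then $4\langle\epsilon,v\rangle>x+\|v\|^2/2\ge R^2/8$. Summing over $j$ gives $\mathbb P(W>x)\le Ce^{-cx}$, which implies the lemma. ∎

Let $v=(v_i)_{i\text{ odd}}$. Optimality of the fit gives $\|v\|^2\le2\langle\epsilon,v\rangle$, and hence $\|v\|^2\le4\langle\epsilon,v\rangle-\|v\|^2$.

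Translate the products of Proposition 2 by the true trajectory; this preserves thinness. Some $v'$ in one of them has $\|v_i-v_i'\|\le1/n$ for all odd $i$. Since $\|v\|^2\ge\frac12\|v'\|^2-1$,
$$\|v\|^2\le\max_{\text{products}}\ \sum_{j=1}^{\lceil M\rceil}W_j+1+\frac4n\sum_i\|\epsilon_i\|,$$
where $W_j$ is the variable of Lemma 4 for the $j$-th factor.

For a fixed product, the $W_j$ are independent. Markov's inequality and a union bound over $e^{CM}$ products show that the maximum exceeds $C'M+x$ with probability at most $e^{-cx}$. Therefore
$$\Big\|\frac1n\sum_{i\text{ odd}}\|v_i\|^2\Big\|_q\le C(\rho^2+q/n).\tag{5}$$

### D.2 The fitted parameter

For $w\le1$ and parameters of norm at most $B$, the variational equations and Assumption 1 give
$$\|\partial_xF_i\|\le C,\qquad\|\partial_\theta F_i(\theta,x)-w\,\Phi(ih,x)\|\le C_1w^2,\tag{6}$$
with $C_1$ independent of $w$. Choose $w_0\le1$ so that $C_1w_0\le\frac12\sqrt{\kappa/2}$ and $BC_1w_0\le\kappa/4$. Take $h_0\le w_0/4$, so that $N$ exists.

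The integrand in Assumption 2 is bounded and Lipschitz in $t$. Its average over the odd indices $i\le n-N$ therefore differs from its time average by at most $C(h+1/T)$. The same holds for the even indices. By Assumption 4, both averages of $\Phi_i^\top\Phi_i$ are at least $\frac\kappa2I$.

Since $v_{i+N}=F_i(\tilde\theta,\tilde y_i)-F_i(\theta,y_i)$, (6) implies
$$\|\Phi_i\Delta\|\le Cw^{-1}\big(\|v_i\|+\|v_{i+N}\|\big)+C_1w\|\Delta\|.$$
Take the root mean square over odd $i\le n-N$ and absorb the last term. This gives $\|\Delta\|^2\le Cn^{-1}\sum_{i\text{ odd}}\|v_i\|^2$. For even $i$, Gronwall's inequality gives $\|v_i\|\le C(\|v_{i-1}\|+\|\Delta\|)$. By (5), the quantity $E^2=\|\Delta\|^2+n^{-1}\sum_{i=1}^n\|v_i\|^2$ satisfies
$$\|E^2\|_q\le C(\rho^2+q/n).\tag{7}$$

### D.3 The correction

The derivative of $(\theta,x)\mapsto\Phi(t,x)\theta$ is bounded, and it is $(\bar s-1)$-Hölder when $\bar s>1$. By the variational equations and Gronwall's inequality, the same is true of the derivative of $F_i$. Expanding $F_i$ at $(\tilde\theta,\tilde y_i)$ gives
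$$Y_i=-X_i\Delta+w^{-1}(\epsilon_{i+N}-A_i\epsilon_i)+R_i,\qquad\|R_i\|\le C(\|v_i\|+\|\Delta\|)^{\bar s}.$$
With $\bar S=[S]_{\vee\kappa/8}$, it follows that
$$\hat\theta-\theta=\bar S^{-1}\Big[(\bar S-S)\Delta+\frac1{w|\mathcal I|}\sum_{i\in\mathcal I}Z_i^\top(\epsilon_{i+N}-A_i\epsilon_i)+\frac1{|\mathcal I|}\sum_{i\in\mathcal I}Z_i^\top R_i\Big].$$
We have $\|\bar S^{-1}\|\le8/\kappa$, so it remains to bound the three terms in brackets.

*Clipping.* By (6) and $\|Z_i-\Phi_i\|\le B\|v_i\|$, the least singular value of $S$ is at least $\kappa/4-CE$. So $\bar S\ne S$ only if $E\ge c$. Since $\|\bar S-S\|\le\kappa/8$, the first term is at most $CE\,\mathbf 1_{\{E\ge c\}}\le CE^{\bar s}$.

*Noise.* Condition on the odd samples, which fixes $Z_i$ and $A_i$. The second term is then a linear combination of the independent even-indexed noises, with coefficients of norm at most $C/n$. Its $L^q$ norm is at most $C\sqrt{q/n}$.

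*Remainder.* Since $\bar s\le2$, Jensen's inequality bounds the third term by $CE^{\bar s}$.

Finally, $\|E^{\bar s}\|_q\le\|E^2\|_q^{\bar s/2}$, and (7) completes the proof. ∎

## Appendix E. Proof of Corollary 1

Part 1 combines Theorems 1 and 2.

For part 2, at fixed $h$ the quantity $\rho$ is a constant multiple of $n^{-1/(2d+2)}$. If $d=1$ and $s\ge2$, Theorem 2 gives $O(n^{-1/2})$. If $s<d+1$, the second term of Theorem 1 is of larger order than $n^{-1/2}$. If $d\ge3$, the third term is.

For part 3, we concatenate the programs used for the second term of Theorem 1. Let $\theta^\circ$ have $\alpha=\beta=0$ and all other entries equal to 1. With this parameter, every instruction except the shifts fixes the zero state, and the shifts cancel in pairs. So the solution with parameter $\theta^\circ$ and initial state 0 returns to 0 after each program.

Suppose that programs have been placed in $[0,T']$. Choose $n$ with $T/2>T'$ and append the program for this $n$. For each displayed $u$, continue its trajectory backward from time $T'$ through the earlier programs.

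As $n\to\infty$, the displayed parameters tend to $\theta^\circ$ and the states at time $T'$ tend to 0, uniformly in $u$. By Gronwall's inequality, the continued trajectories converge uniformly on $[0,T']$ to the solution with parameter $\theta^\circ$ and initial state 0. For large $n$ their initial states are therefore admissible. The finitely many samples in $[0,T']$ add only $o(1)$ to the total variation in Lemma 3, and the earlier programs can only increase excitation. Hence the lower bound holds for this $n$.

Repeat the step with $T'=T$, and continue indefinitely. The programs occupy disjoint time intervals, so the resulting $\Phi$ satisfies Assumption 1 with the same constant. ∎
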